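# A short proof of detailed balance for variable length trajectory compressible hybrid Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressible hybrid Monte Carlo (CHMC) builds a Metropolis proposal by iterating a reversible map a prescribed number of times. The variable length trajectory version (VLT-CHMC) of Nishimura and Dunson lets this number depend on the trajectory, and accepts or rejects a move between two sets of states. This article gives a short and exact proof of their general result that VLT-CHMC satisfies detailed balance. We label each state by the endpoint and the length of its trajectory. In these coordinates the algorithm is an ordinary CHMC step for the endpoint, followed by a conditional draw of the length. The proof uses one symmetry of the length function and two changes of variables. It also gives the two sets in closed form, and we include a brief derivation of the small step size acceptance probability.

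## I. Introduction

A Markov chain Monte Carlo algorithm is usually justified by checking detailed balance with respect to the target density. For hybrid Monte Carlo (HMC) [1] and its compressible extension CHMC [2], the check is short. A fixed number of integration steps followed by a momentum flip is an involution, and the Metropolis rule applies to any involution [3]. When the number of steps depends on the trajectory, the proposal map need not even be injective.

Nishimura and Dunson [4] overcame this difficulty with *variable length trajectory CHMC* (VLT-CHMC). Their justification has two parts. The first orders the phase space along trajectories and uses a chain of order comparisons to show that the proposal map exchanges two sets $S$ and $S^*$. Two of the four required inclusions are worked out, and the others are left to similar arguments. The second part compares the approximate probabilities of small neighborhoods of the two sets. We know of no later proof for this algorithm. The general involutive frameworks [5–7] apply once a suitable involution and density have been supplied, and finding these is the task here.

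This article shows that VLT-CHMC is CHMC applied to the *endpoint* of the trajectory. The sum over $S$ in the acceptance ratio is, up to a factor that cancels, the probability density of the endpoint. The resulting proof needs no ordering of the phase space, no small neighborhoods, and none of the four inclusions, which come out as a by-product. It is exact for any measurable length function and covers periodic orbits.

Several ingredients have precedents. Acceptance between two windows of states is due to Neal [8], who explains it for windows of fixed size as a Metropolis step on another space [9, Sec. 5.4]. A reversible move on a latent variable, placed between two conditional draws, is the "sandwich" construction of Hobert and Marchev [10]. Our calculation with conditional averages follows theirs. That $S$ and $S^*$ are pre-images under the proposal map $T$ is observed in Ref. 4. The identity $T^3=T$, familiar from Galois connections [11], is implicit in Appendix B of that paper. Our contribution is the endpoint-and-length coordinates, the formula (8) that describes them, and the resulting reduction to CHMC. No result from these works is assumed.

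Section II recalls the algorithm and states the theorem. Section III proves detailed balance, first for variable step size integrators and then in general. Appendix A treats the limiting acceptance probability, and Appendix B reads off the properties of $S$ and $S^*$.

## II. Review of variable length trajectory CHMC

### A. Basic setting

Let $\rho$ be a probability density on an open subset of $\mathbb R^d$. Let $F$ and $R$ be $C^1$ diffeomorphisms of this set with $R\circ R=\mathrm{id}$ and $F^{-1}=R\circ F\circ R$. We use only the chain rule and the change of variables formula, so a manifold would serve equally well. For $n\in\mathbb Z$ put
$$\sigma_n=R\circ F^n,\qquad J_n=|D\sigma_n|,$$
where $|\cdot|$ is the absolute determinant. Reversibility of $F$ gives
$$\sigma_a\circ\sigma_b=F^{\,b-a},\qquad F^i\circ\sigma_n=\sigma_{n-i}. \tag{1}$$
In particular, each $\sigma_n$ is an involution. Ref. 4 takes $|DR|=1$, as for a momentum flip, in which case $J_n=|DF^n|$.

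CHMC with $n$ steps moves from $z$ to $\sigma_nz$ with probability $\min\{1,\rho(\sigma_nz)J_n(z)/\rho(z)\}$.

### B. The algorithm and its validity

A *trajectory length function* is a measurable function $N$ from states to nonnegative integers. We call
$$Tz=\sigma_{N(z)}z$$
the *endpoint* of $z$. The hypotheses of Ref. 4 are the *short return* and *order preserving* conditions
$$N(Tz)\le N(z), \tag{2}$$
$$N(z)\le i+N(F^iz)\quad\text{for all } i\ge0. \tag{3}$$
The trajectories that stop at the same step as that of $z$ are indexed by
$$I(z)=\{i\in\mathbb Z:\ i+N(F^iz)=N(z)\}. \tag{4}$$
Ref. 4 expresses this through equality of the final states. The two descriptions agree except on periodic orbits, where (4) avoids listing the same state infinitely often.

**Algorithm 1** (VLT-CHMC [4]).

1. Make a random move that preserves $\rho$, such as a momentum refreshment, and call the result $z$.
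2. Set $n_0=N(z)$ and $y=Tz$. Form the weighted sets
$$\begin{aligned}
S&=\{F^iz:\ i\in I(z)\}, &&\text{with weights } \rho(F^iz)\,|DF^i(z)|,\\
S^*&=\{F^iy=\sigma_{n_0-i}z:\ i\in I(y)\}, &&\text{with weights } \rho(F^iy)\,J_{n_0-i}(z).
\end{aligned}$$
3. Let $W$ and $W^*$ be their total weights. Select $S^*$ with probability $\alpha=\min\{1,W^*/W\}$, and otherwise select $S$.
4. Draw the next state $z'$ from the selected set in proportion to the weights.

Since $W\ge\rho(z)$, the case $W=0$ has probability zero and may be handled arbitrarily. The main result of Ref. 4 is the following.

**Theorem.** *Assume (2) and (3). The transition $z\to z'$ satisfies detailed balance with respect to $\rho$, so Algorithm 1 preserves $\rho$. Moreover, $I(z)=\{-\ell,\dots,r\}$ and $I(y)=\{-\ell^*,\dots,r^*\}$ are finite intervals, $r^*=0$, and*
$$T(S)\subset S^*,\quad T(S^*)\subset S,\quad T(S^c)\subset (S^*)^c,\quad T\big((S^*)^c\big)\subset S^c. \tag{5}$$

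## III. VLT-CHMC as CHMC on endpoints

Section III A starts from variable step size integrators, where the one property of $N$ that we need is evident. Section III B derives the same property from (2) and (3). Section III C checks it for termination criteria.

### A. Special case: variable step size integrators

#### 1. Motivation: a trajectory and its reversal take the same time

Let $F$ be a variable step size integrator with parameter $h=\Delta s$ and step size controller $g=g\circ R>0$. Write $z_i=F^iz$. The elapsed times $\tau_i$ and the trajectory length for an integration time $t>0$ are
$$\tau_0=0,\qquad \tau_i-\tau_{i-1}=\tfrac h2\big(g(z_{i-1})+g(z_i)\big),\qquad N(z)=\min\{n:\tau_n>t\}, \tag{6}$$
with $N$ assumed finite. The first $n$ steps from $\sigma_nz$ visit $Rz_n,\dots,Rz_0$, and so take the same time $\tau_n$. Hence, for every state $z$ and integer $n$,
$$N(z)\le n\iff N(\sigma_nz)\le n. \tag{7}$$
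The next two subsections use nothing about $N$ except (7).

#### 2. Algorithm: update the endpoint, then the length

A state $z$ is recovered from its endpoint $y$ and its length $n$ as $z=\sigma_ny$. The lengths that can accompany a given $y$ form the set
$$L(y):=\{n:\ N(\sigma_ny)=n\}=\{n:\ N(y)\le n\le N(Fy)\}. \tag{8}$$
Indeed, (7) applied to $(y,n)$ says that $N(\sigma_ny)\le n$ exactly when $N(y)\le n$. Applied to $(Fy,n-1)$, it says that $N(\sigma_ny)\ge n$ exactly when $N(Fy)\ge n$.

If $y$ is an endpoint, the interval $L(y)$ is nonempty and therefore contains $N(y)$. Thus every endpoint lies in one of the disjoint sets
$$C_k=\{y:\ N(y)=N(\sigma_ky)=k\}. \tag{9}$$
By definition $\sigma_k(C_k)=C_k$, and $T=\sigma_k$ on $C_k$. So *$T$ is an involution on the endpoints*, and CHMC can be run there. Put
$$w(y,n)=\rho(\sigma_ny)J_n(y),\qquad m(y)=\sum_{n\in L(y)}w(y,n). \tag{10}$$

**Algorithm 2** (endpoint form of Steps 2–4).

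1. Set $y=Tz$ and $k=N(y)$.
2. Set $y'=\sigma_ky$ with probability $\min\{1,\ m(\sigma_ky)J_k(y)/m(y)\}$, and otherwise set $y'=y$.
3. Draw $n\in L(y')$ with probability $w(y',n)/m(y')$ and set $z'=\sigma_ny'$.

This is the same transition as in Algorithm 1. For any state $x$ and $n=N(x)-i$, (1) gives $F^i=\sigma_n\circ\sigma_{N(x)}$. Hence $F^ix=\sigma_n(Tx)$, the condition $i\in I(x)$ reads $n\in L(Tx)$, and the chain rule gives
$$\rho(F^ix)\,|DF^i(x)|=w(Tx,n)\,J_{N(x)}(x). \tag{11}$$
Let $c=J_{n_0}(z)$, so that $J_{n_0-i}(z)=c\,|DF^i(y)|$. Taking $x=z$ and then $x=y$ in (11), we find
$$\begin{aligned}
S&=\{\sigma_ny:\ n\in L(y)\}, &&\text{with weights } c\,w(y,n),\\
S^*&=\{\sigma_n(Ty):\ n\in L(Ty)\}, &&\text{with weights } c\,J_k(y)\,w(Ty,n).
\end{aligned} \tag{12}$$
Since $Ty=\sigma_ky$ and $c$ cancels, the two algorithms agree.

#### 3. Theory: the detailed balance condition

Let $z\sim\rho$. Detailed balance means that $\mathbb E[\phi(z)\psi(z')]$ is symmetric in the bounded measurable functions $\phi$ and $\psi$. Denote the average of $\phi$ under the last step of Algorithm 2 by
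$$\bar\phi(y)=\frac1{m(y)}\sum_{n\in L(y)}w(y,n)\,\phi(\sigma_ny),$$
with $\bar\phi=0$ where $m=0$. Substituting $z=\sigma_ny$ on each set $\{N=n\}$ and summing over $n$ gives
$$\int\rho(z)\,\phi(z)\,u(Tz)\,dz=\int m(y)\,\bar\phi(y)\,u(y)\,dy \tag{13}$$
for every bounded measurable $u$. In particular, $m$ is the density of the endpoint.

For $y\in C_k$ let $a(y)=\min\{m(y),\,m(\sigma_ky)J_k(y)\}$, so that the acceptance probability is $a/m$. The conditional mean of $\psi(z')$ given $z$ depends only on $y=Tz$. Using it as $u$ in (13) yields
$$\mathbb E[\phi(z)\psi(z')]=\sum_k\int_{C_k}\Big[a(y)\,\bar\phi(y)\,\bar\psi(\sigma_ky)+\big(m(y)-a(y)\big)\,\bar\phi(y)\,\bar\psi(y)\Big]dy. \tag{14}$$
The second term is symmetric in $\phi$ and $\psi$. In the first, substitute $y\mapsto\sigma_ky$. This preserves $C_k$, and $a(\sigma_ky)J_k(y)=a(y)$ because $J_k(\sigma_ky)J_k(y)=1$. The substitution therefore just exchanges $\bar\phi$ and $\bar\psi$, which proves detailed balance. ∎

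#### 4. Theoretical efficiency

Ref. 4 also bounds the acceptance probability for the length function (6). This estimate plays no part in the theorem. Let $\Phi_t$ be the Hamiltonian flow, and suppose that $\kappa=g(z)/g(\Phi_tz)>1$. Appendix A shows that, for a convergent integrator,
$$\liminf_{h\to0}\alpha\ \ge\ \frac{\lceil\kappa\rceil-1}{\kappa}\ \ge\ \frac12. \tag{15}$$
If $\kappa<1$, the same bound with $1/\kappa$ in place of $\kappa$ applies to the proposal from $R\Phi_tz$.

For non-integer $\kappa$, (15) is the bound $\lfloor\kappa\rfloor/\kappa$ of Ref. 4, Eq. (21). For integer $\kappa$ that bound can fail, as an example in Appendix A shows.

### B. General length functions

It remains to derive (7) from (2) and (3). Suppose that $k=N(z)\le n$. By (1), $Tz=F^{\,n-k}(\sigma_nz)$. Applying (3) and then (2),
$$N(\sigma_nz)\le(n-k)+N(Tz)\le n.$$
The converse follows on replacing $z$ by $\sigma_nz$. This proves detailed balance under the hypotheses of the theorem. ∎

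### C. Example: termination criteria and rejection avoiding HMC

Let $b_n(z_0,\dots,z_n)\in\{0,1\}$, $n\ge1$, be measurable criteria that satisfy
$$b_n(z_0,\dots,z_n)=b_n(Rz_n,\dots,Rz_0), \tag{16}$$
$$b_{n-i}(z_i,\dots,z_n)=1\ \Longrightarrow\ b_n(z_0,\dots,z_n)=1\qquad(0<i<n). \tag{17}$$
Eq. (23) of Ref. 4 prints the implication in the opposite direction, but the examples given there satisfy (17) and not its converse. Let $N(z_0)$ be the first $n$ with $b_n=1$, capped at $N_{\max}$.

By (16) and (17), a criterion that is met stays met when the trajectory is extended at either end. For $1\le n<N_{\max}$, the inequality $N(z_0)\le n$ is therefore equivalent to $b_n(z_0,\dots,z_n)=1$, and (7) is just (16). For other $n$, (7) is trivial. Hence VLT-CHMC is valid for all such criteria.

This covers rejection avoiding HMC [4], which stops once a single step changes the Hamiltonian by at least $\epsilon$. It also covers the variant that stops once the range of the Hamiltonian along the trajectory reaches $\epsilon$.

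## Appendix A: The limiting acceptance probability

Let $z=(q,p)$ and $\rho\propto e^{-H}$, and let $R$ be the momentum flip. Assume that $H\in C^2$ and $g\in C^1$ are even in $p$. Let $\Psi_s$ be the flow of $gf$, where $f=(\nabla_pH,-\nabla_qH)$. Define $s'$ by $\int_0^{s'}g(\Psi_sz)\,ds=t$, so that $\Psi_{s'}z=\Phi_tz$. We call the integrator *convergent* if, as $h\to0$,
$$z_i-\Psi_{ih}z\to0,\qquad |DF^i(z)|-|D\Psi_{ih}(z)|\to0,$$
uniformly for $ih$ in a compact neighborhood of $[0,s']$. This assumption is implicit in Ref. 4.

The flow $\Psi_s$ conserves $H$. It also preserves the measure $dz/g$, because $\operatorname{div}(g^{-1}\cdot gf)=0$. Thus
$$\rho\circ\Psi_s=\rho,\qquad |D\Psi_s|=(g\circ\Psi_s)/g. \tag{A1}$$
In particular, the acceptance probability of plain CHMC with $nh\to s'$ tends to $\min\{1,1/\kappa\}$.

For VLT-CHMC, the trajectory from $z$ stops at index $n_0$, and the reversed trajectory from there stops at index $r=n_0-N(y)$. We have $r\in I(z)$ because $N(y)\in L(y)$. By (6), the states with these same stopping indices are
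$$S=\{z_i:\ \tau_{n_0-1}\le\tau_i+t<\tau_{n_0}\},\qquad S^*=\{Rz_j:\ \tau_r<\tau_j-t\le\tau_{r+1}\}. \tag{A2}$$
Convergence gives $n_0h\to s'$. It also places the increments of $\tau$ on the neighborhood between two positive multiples of $h$. Hence $i$ and $j-n_0$ stay bounded in (A2). By (A1), the weights in $S$ tend to $\rho(z)$ and those in $S^*$ tend to $\rho(z)/\kappa$. Therefore
$$\alpha=\min\Big\{1,\ \frac{|S^*|}{\kappa\,|S|}\Big\}+o(1). \tag{A3}$$

According to (A2), $|S^*|$ counts points with spacing $h\,(g(\Phi_tz)+o(1))$ in an interval of length $h\,(g(z)+o(1))$. It thus differs from $\kappa$ by at most $1+o(1)$. Likewise, $|S|$ differs from $1/\kappa$ by at most $1+o(1)$. Both are positive integers, so for $\kappa>1$ and small $h$,
$$|S|=1,\qquad \kappa-1\le|S^*|\le\kappa+1.$$
Together with (A3), this proves (15).

The bound (15) is attained at $\kappa=2$. Take $H=U(q)+p^2/2$ in one dimension, with $U$ smooth, confining and zero on $[-1,2]$. Let $z=(0,1)$, $t=1$ and $F=\Psi_h$. Choose a smooth $g(q)\in[1,2]$ that equals $2$ only at $q=0$ and equals $1$ near $q=1$.

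Since $\tau_n$ is continuous in $h$ and $nh\le\tau_n\le2nh$, some $h\le1/n$ gives $\tau_n=1$. For this $h$ and large $n$, the increments of $\tau$ near index $n$ equal $h$, while $h<\tau_1<2h$. Then (A2) gives $S=\{z_0\}$ and $S^*=\{Rz_{n+1}\}$. So $\alpha\to1/2$ along this sequence, although $\lfloor\kappa\rfloor/\kappa=1$.

## Appendix B: The sets $S$ and $S^*$

We verify the remaining assertions of the theorem. Section III A 2 showed that $I(x)=N(x)-L(Tx)$ for every state $x$. By (8) and (9), $I(z)$ and $I(y)$ are therefore finite intervals with
$$\ell=N(Fy)-N(z),\qquad r=N(z)-N(y),\qquad \ell^*=N(FTy)-N(y),\qquad r^*=N(y)-N(Ty)=0.$$
By (12), $S=T^{-1}\{y\}$ and $S^*=T^{-1}\{Ty\}$. Since $T$ is an involution on the endpoints, every state $x$ satisfies
$$Tx\in S^*\iff Tx=y\iff x\in S,\qquad\quad Tx\in S\iff Tx=Ty\iff x\in S^*.$$
These are the four inclusions (5). ∎
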